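# Statistical and Low-Degree Limits of Inference on Network Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference on a network moment usually starts from a subgraph count, and so requires a network containing many copies of the motif. This article examines that requirement in the graphon model with $n$ vertices and link probabilities bounded by a known $d/n$. We show that every motif density can be estimated, in exponential time, with error $O(n^{-1/2}+d^{-1}\log 2d)$. For a nondegenerate graphon, the associated jackknife empirical likelihood obeys Wilks' theorem once $d\gg\sqrt n\log n$, even if the motif never occurs. If two triangles of the motif share a vertex, the error bound is optimal up to the logarithm for fixed $d$ and $n\to\infty$. A polynomial time version has error $O(n^{-1/2}+d^{-\alpha/2})$, where $\alpha$ is determined by the girth and seven exceptional subgraphs. For every cyclic motif we give a low-degree lower bound with the same exponent when $d=n^\delta$ and $0<\delta\le1/6$. For motifs containing a 5-clique and $1/2<\delta<11/20$, root-$n$ estimation is possible, but it requires distinguishing models that no polynomial of degree $n^{o(1)}$ separates.

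**Keywords:** Empirical likelihood; Graphon; Low-degree polynomials; Minimax estimation; Zero forcing

## 1. Introduction

Densities of small subgraphs serve as the moments of a network model. Bickel, Chen, and Levina (2011) estimated them by subgraph counts. Inference based on these counts has been developed through subsampling (Bhattacharyya and Bickel 2015), the jackknife (Lin, Lunde, and Sarkar 2020), and Edgeworth expansions (Zhang and Xia 2022). Matsushita and Otsu (2023) modified jackknife empirical likelihood (JEL) to cover trees at bounded degree and cycles at any diverging degree. For denser motifs, however, no calibration of the count can go that far. If the degree is of order $d$, a root-$n$ accurate count of $p$-cliques requires $d\gtrsim n^{1-2/p}$, and for $d\ll n^{1-2/(p-1)}$ there is typically nothing to count.

In this article, we ask how much of this difficulty belongs to the problem and how much to the estimator. We assume a known upper bound $d/n$ on the link probabilities, but no smoothness, rank, or block structure.

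The article makes two contributions. First, we show that one sparsity condition suffices for all motifs. An exponential time estimator has error $O(n^{-1/2}+d^{-1}\log 2d)$. Under nondegeneracy, its JEL statistic is asymptotically Chi-squared when $d\gg\sqrt n\log n$. The term $d^{-1}$ cannot be avoided at bounded degree if two triangles of the motif share a vertex.

Second, we identify a computational obstacle. A polynomial time estimator has error $O(n^{-1/2}+d^{-\alpha/2})$ for an explicit index $\alpha$ of the motif. For every cyclic motif, a low-degree lower bound matches this exponent when $d=n^\delta$ with $0<\delta\le1/6$. Motifs containing a 4-clique have $\alpha=1$, so that unrestricted computation essentially squares the error. For motifs containing a 5-clique, the gap extends to densities at which root-$n$ inference is possible. These low-degree bounds are theorems about polynomials. For general polynomial time algorithms, they are evidence of hardness and not a proof.

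Several earlier results are related. Estimation in cut norm (Klopp and Verzelen 2019), combined with the classical counting lemma, gives the rate $n^{-1/2}+d^{-1/2}$ for all motifs. This is root-$n$ only for dense networks. Levin and Levina (2019) used plug-in methods under a finite rank model. Luo and Gao (2024) gave low-degree lower bounds for estimating the whole graphon, whereas our target is one scalar moment. Our estimator follows the principle of higher-order bias correction (Robins et al. 2008). Its analysis needs inequalities for signed subgraph densities, a subject studied by Lovász (2011) and Bangachev and Bresler (2025). The lower bounds combine the parity construction of Cai, Fürer, and Immerman (1992) with quadratic forms as in Thomason (1989), and with high-dimensional geometric kernels as in Bubeck et al. (2016). We analyze them by the methods of Banks et al. (2016), Schramm and Wein (2022), and Rush et al. (2023).

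Section 2 presents the estimators and JEL. Section 3 gives the lower bounds, Section 4 discusses examples, and Section 5 concludes. The proofs are collected in the Appendix.

## 2. Estimation and Empirical Likelihood

Let $A$ be the adjacency matrix of an undirected graph without loops on $[n]=\{1,\dots,n\}$.

**Assumption A.** For $i<j$,
$$A_{ij}=\mathbb I\{\xi_{ij}\le\rho\,w(\xi_i,\xi_j)\},$$
where the $\xi_i$ and $\xi_{ij}$ are iid $U(0,1)$, $w:[0,1]^2\to[0,1]$ is symmetric and measurable, and $\rho=d/n$ is known with $1\le d\le n$.

We identify a graph $K$ with its edge set. We write $|K|$ and $v(K)$ for its numbers of edges and vertices, and put $t(K,w)=\mathbb E\prod_{ab\in K}w(\xi_a,\xi_b)$. Fix a motif $R$ on $p$ vertices, and let $n>p$. The target is
$$\theta=\theta(w)=t(R,w).$$
This is $\rho^{-|R|}Q(R)$ in the notation of Matsushita and Otsu (2023), except that we normalize $w$ by an upper bound. Counts of acyclic motifs are already root-$n$ accurate. We therefore assume that $R$ is cyclic, and let $g$ be its girth, the length of its shortest cycle. The constants $c,C>0$ depend only on $R$ and may change between occurrences.

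For $n\times n$ matrices, let $\langle F,G\rangle=n^{-2}\sum F_{ij}G_{ij}$, with norm $\|\cdot\|_2$. Let $\|\cdot\|_{op}$ be the spectral norm divided by $n$, and let $\circ$ be the entrywise product. For $x:[p]\to[n]$ and $H\subseteq R$, write $F^H(x)=\prod_{ab\in H}F_{x_ax_b}$.

Split the vertex pairs by independent Bernoulli$(1/2)$ variables $B_{ij}=B_{ji}$, and set
$$X_{ij}=2\rho^{-1}A_{ij}(1-B_{ij}),\qquad Y_{ij}=2\rho^{-1}A_{ij}B_{ij}.$$
A *pilot* is a symmetric matrix $\widehat W\in[0,1]^{n\times n}$ computed from $X$. Let $\mathcal H$ consist of the subsets of $R$, including the empty set, in which every component has at most one cycle. Our estimator $\widehat\theta$ is the average over injective $x$ of
$$h(x)=\sum_{H\in\mathcal H}(Y-\widehat W)^H(x)\,\widehat W^{R\setminus H}(x).\tag{1}$$
Summing over all $H\subseteq R$ would give a subgraph count. The restriction to $\mathcal H$ removes the terms whose variances explode in sparse networks, at the cost of a bias.

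Let $W_{ij}=w(\xi_i,\xi_j)\mathbb I\{i\ne j\}$, $\widetilde W=2W\circ B$, and $\Delta=\widetilde W-\widehat W$. We say that the pilot has *bias level* $b_n$ if, with probability at least $1-C/n$,
$$\Big|n^{-p}\sum_{x}\psi(x_a)\Delta^H(x)\widehat W^{R\setminus H}(x)\Big|\le Cb_n\tag{2}$$
for all $H\subseteq R$ outside $\mathcal H$, all $a\in[p]$, and all $\psi:[n]\to[-1,1]$.

**Proposition 1.** Under Assumption A, a pilot with bias level $b_n$ gives
$$\{\mathbb E(\widehat\theta-\theta)^2\}^{1/2}\le C(n^{-1/2}+d^{-g/2}+b_n).$$

### 2.1. Exhaustive Pilot

For an integer $1\le m\le d$, take vectors $a_s,\bar a_s,b_s,\bar b_s\in\{\pm1\}^n$, $s\le m$. Put $u_{st}=a_s\circ\bar a_t$ and $v_{st}=b_s\circ\bar b_t$, and consider the span of
$$u_{st}v_{st}^\top,\qquad \phi v_{ss}^\top,\qquad u_{ss}\phi^\top\qquad(s,t\le m,\ \phi\in\mathbb R^n).\tag{3}$$
Let $\mathfrak V_m$ be the family of these spaces. It has at most $2^{4nm}$ members, each of dimension at most $3nm$.

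In each space, fix a $1/2$-net of the unit sphere with at most $5^{3nm}$ points. Multiply the net points by $\epsilon_m=\sqrt{m/d}$ and truncate their entries to $[-1,1]$. Call the resulting collection $\mathcal T_m$, and define
$$\|F\|_*=\max_{m\le d}\ \max_{T\in\mathcal T_m}|\langle F,T\rangle|/\epsilon_m^2 .$$
The *exhaustive pilot* minimizes $\|X-V\|_*$ over symmetric $V\in[0,1]^{n\times n}$. This is a linear program with $e^{O(nd)}$ constraints. Let $\widehat\theta_E$ be the resulting estimator.

**Theorem 1.** Under Assumption A, the exhaustive pilot has bias level $d^{-1}\log 2d$. Consequently,
$$\sup_w\{\mathbb E(\widehat\theta_E-\theta)^2\}^{1/2}\le C\Big(\frac1{\sqrt n}+\frac{\log 2d}{d}\Big).$$

The motif affects only the constant. The reason is that any two disjoint edges of $H$ already make (2) this small, whatever bounded matrices are placed on the other edges.

### 2.2. Spectral Pilot

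Set to zero the rows and columns of $X$ indexed by its $\lceil n/d\rceil$ largest row sums, and call the result $X^\circ$. The *spectral pilot* minimizes $\|X^\circ-V\|_{op}$, to within $1/n$, over symmetric $V\in[0,1]^{n\times n}$. This is a semidefinite program, so the resulting estimator $\widehat\theta_S$ takes polynomial time for fixed $R$.

Let $K_p$ be the $p$-clique. Let $\Theta_{abc}$ consist of two vertices joined by internally disjoint paths of lengths $a,b,c$. The diamond is two triangles sharing an edge, and the bowtie is two triangles sharing exactly one vertex. We call the following seven graphs *exceptional*.

| $H$ | $K_4$ | diamond | bowtie | $\Theta_{222}$ | $\Theta_{223}$ | $\Theta_{233}$ | $\Theta_{333}$ |
|---|---|---|---|---|---|---|---|
| $r(H)$ | 1 | 2 | 2 | 2 | 3 | 4 | 5 |

Let $\alpha$ be the minimum of $g$ and the values $r(H)$ over exceptional subgraphs $H\subseteq R$, not necessarily induced.

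**Theorem 2.** Under Assumption A, the spectral pilot has bias level $d^{-\alpha/2}$. Consequently,
$$\sup_w\{\mathbb E(\widehat\theta_S-\theta)^2\}^{1/2}\le C(n^{-1/2}+d^{-\alpha/2}).$$

**Remark 1 (Induced subgraphs).** Let $P(R)$ be the probability that $p$ given vertices induce exactly $R$. Then $\rho^{-|R|}P(R)=\sum_{R'\supseteq R}(-\rho)^{|R'|-|R|}t(R',w)$, where $R'$ ranges over graphs on $[p]$. Estimating the terms with $R'\neq R$ by Theorem 2 costs $O(\rho d^{-1/2})=O(n^{-1/2})$. Both error bounds therefore extend to $\rho^{-|R|}P(R)$.

### 2.3. Empirical Likelihood

Let $\widehat\theta_{-i}$ be the average of (1) over injective maps avoiding $i$, without recomputing the pilot. Following Jing, Yuan, and Zhou (2009) and Matsushita and Otsu (2023), set $V_i=n\widehat\theta-(n-1)\widehat\theta_{-i}$ and
$$\ell(\theta)=2\sup_\lambda\sum_{i=1}^n\log\{1+\lambda(V_i-\theta)\}.$$
Define $\beta(u)=\sum_{a=1}^p\big(\mathbb E[\prod_{ij\in R}w(\xi_i,\xi_j)\mid\xi_a=u]-\theta\big)$ and $\sigma^2=\mathbb E\beta(\xi_1)^2$.

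**Theorem 3.** Let Assumption A hold with a fixed $w$ for which $\sigma^2>0$. Suppose that either

(i) the pilot is exhaustive and $d/(\sqrt n\log n)\to\infty$, or

(ii) the pilot is spectral and $d^\alpha/n\to\infty$.

Then $\sqrt n(\widehat\theta-\theta)\xrightarrow{d}N(0,\sigma^2)$ and $\ell(\theta)\xrightarrow{d}\chi^2_1$.

The variance $\sigma^2$ is that of the infeasible U-statistic computed from all the values $w(\xi_i,\xi_j)$. Sparsity thus costs nothing to first order. Condition (ii) cannot hold when $\alpha=1$, that is, when $R$ contains $K_4$.

## 3. Lower Bounds

### 3.1. Arbitrary Estimators

Let $\mathcal R_{n,d}=\inf\sup_w\{\mathbb E(\widetilde\theta-\theta)^2\}^{1/2}$ under Assumption A, where the infimum is over all estimators $\widetilde\theta$.

**Theorem 4.**

(i) For every cyclic $R$ and $1\le d\le n$, $\mathcal R_{n,d}\ge c(n^{-1/2}+d^{-g/2})$.

(ii) If two triangles of $R$ share a vertex, then $\liminf_{n\to\infty}\mathcal R_{n,d}\ge c/d$ for every fixed $d\ge1$.

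Part (i) shows that $\widehat\theta_S$ is minimax rate optimal at all densities if $\alpha=g$. Part (ii) shows that the girth alone does not determine the rate over bounded graphons. For the motifs in (ii), the limiting error at bounded degree lies between $c/d$ and $Cd^{-1}\log 2d$. Theorem 2 removes the logarithm unless $K_4\subseteq R$.

### 3.2. Low-Degree Polynomials

Two graphon sequences $w_n^+$ and $w_n^-$ are *indistinguishable at degree $D_n$* if
$$|\mathbb E_+f-\mathbb E_-f|\le o(1)\,\mathbb V_-(f)^{1/2}\tag{4}$$
uniformly over polynomials $f$ of degree at most $D_n$ in the entries of $A$. This includes all linear combinations of counts of subgraphs with at most $D_n$ edges. It is the standard low-degree criterion for hardness of testing (Rush et al. 2023).

**Theorem 5.** Let $d=n^\delta$ with $\delta\in(0,1]$ fixed, and let $D_n=n^{o(1)}$. There are stochastic block models $w_n^\pm$ satisfying Assumption A, indistinguishable at degree $D_n$, with $|\theta(w_n^+)-\theta(w_n^-)|\ge\gamma_n n^{-o(1)}$, in each of the following cases:

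(i) $R$ is cyclic, $\delta\le1/6$, and $\gamma_n=d^{-\alpha/2}$;

(ii) $K_5\subseteq R$, $\delta\le1/2$, and $\gamma_n=d^{-1/2}$;

(iii) $K_5\subseteq R$, $\delta>1/2$, and $\gamma_n=n^{9/4-5\delta}$.

Any estimator whose worst-case error is polynomially smaller than $\gamma_n$ gives a consistent test between these two models. In particular, by (4), every polynomial estimator of degree $D_n$ has worst-case root mean squared error at least $\gamma_nn^{-o(1)}$.

## 4. Examples

Let $R=K_p$ with $p\ge5$, and let $d=n^\delta$. For $0<\delta\le1/2$, the spectral upper bound and the low-degree lower bound are both $n^{-\delta/2+o(1)}$, while the exhaustive estimator achieves $n^{-\delta+o(1)}$. For $1/2<\delta<11/20$ and nondegenerate $w$, Theorem 3(i) provides valid root-$n$ inference. Yet the worst-case low-degree bound in this range is polynomially larger than $n^{-1/2}$. If $p\ge6$, the network then contains no copy of $R$ with probability tending to one.

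The cube and the Petersen graph both have $\alpha=4$. Under nondegeneracy, polynomial time JEL is valid for $d\gg n^{1/4}$. Root-$n$ accuracy of their counts requires $d\gtrsim n^{5/12}$ and $d\gtrsim n^{2/5}$, respectively.

Counting can still be preferable for small motifs. The diamond count is root-$n$ accurate for $d\gtrsim n^{2/5}$, so some restriction on $d$ is necessary in Theorems 4(ii) and 5(i).

## 5. Conclusion

For bounded graphons with a known sparsity bound, degree $\sqrt n\log n$ suffices for root-$n$ estimation of every network moment. For motifs containing $K_5$, a low-degree barrier persists beyond that degree.

Three questions remain open. First, we have not determined the minimax exponent when $\alpha<g$ and no two triangles share a vertex, as for $\Theta_{222}$. Second, we do not know the exact statistical and computational thresholds for root-$n$ inference on cliques. Third, our methods do not cover unbounded graphons.

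## Appendix. Proofs

### A.1. Proof of Proposition 1

Let $Z=Y-\widetilde W$. Since $\widetilde W^R=\sum_{H\subseteq R}\Delta^H\widehat W^{R\setminus H}$ and $\mathcal H$ is closed under taking subsets,
$$h=W^R+\sum_{\emptyset\ne J\subseteq R}(\widetilde W-W)^JW^{R\setminus J}+\sum_{\emptyset\ne J\in\mathcal H}c_JZ^J-\sum_{H\notin\mathcal H}\Delta^H\widehat W^{R\setminus H}.\tag{5}$$
The coefficients $c_J(x)$ are bounded by $C$ and determined by $(W,B,X)$. Given $(W,B,X)$, the $Z_{ij}$, $i<j$, are independent and centered, with variance at most $4/\rho$.

For injective $x$ and $x'$, the products $Z^J(x)$ and $Z^J(x')$ are conditionally uncorrelated unless the two maps send $J$ to the same edge set. For each $x$ there are $O(n^{p-v(J)})$ such $x'$. The average of $c_JZ^J$ therefore has second moment at most
$$Cn^{-v(J)}\rho^{-|J|}=Cn^{|J|-v(J)}d^{-|J|}\le C\{(nd)^{-1}+d^{-g}\}.\tag{6}$$
The inequality holds because a nonempty $J\in\mathcal H$ has either $|J|<v(J)$ or $|J|=v(J)\ge g$.

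The same argument, conditional on $W$, bounds the second moment of the averaged first sum in (5) by $C/n^2$. The last sum is bounded, so including noninjective maps changes its average by $O(1/n)$. By (2), that average is $O(b_n+1/n)$ outside an event of probability $C/n$. Finally, the average $U_n$ of $W^R$ is a bounded U-statistic with mean $\theta$ and variance $O(1/n)$. ∎

### A.2. Proof of Theorem 1

**Lemma 1.** For the exhaustive pilot, with probability at least $1-Ce^{-n}$,
$$\|\Pi_{\mathcal V}\Delta\|_2\le C\epsilon_m\quad\text{for all }m\le d,\ \mathcal V\in\mathfrak V_m,\tag{7}$$
where $\Pi_{\mathcal V}$ is the orthogonal projection on $\mathcal V$.

*Proof.* Fix $T\in\mathcal T_m$ and condition on $W$. Then $\langle X-W,T\rangle$ is a sum of independent centered terms bounded by $4/(nd)$, with total variance at most $4\epsilon_m^2/(nd)$. Bernstein's inequality gives
$$\mathbb P\{|\langle X-W,T\rangle|>z\epsilon_m^2\}\le2\exp\{-nmz^2/(8+8z/3)\}.$$
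The same bound holds for $\widetilde W-W$. Since $\log|\mathcal T_m|\le Cnm$, a union bound with a large constant $z$ gives $\|X-W\|_*+\|\widetilde W-W\|_*\le C$ with the stated probability. As $W$ is feasible in the definition of the pilot, $\|\Delta\|_*\le C$.

Let $U$ be a net point and $T$ the truncation of $\epsilon_mU$. Using $|\Delta_{ij}|\le2$ and $(|y|-1)_+\le y^2/4$,
$$\epsilon_m\langle\Delta,U\rangle\le\langle\Delta,T\rangle+\epsilon_m^2/2\le C\epsilon_m^2.$$
The result follows since $\|\Pi_{\mathcal V}\Delta\|_2\le2\max_U\langle\Delta,U\rangle$. ∎

**Lemma 2.** Let $|\Delta_{ij}|\le2$ and let (7) hold. For matrices $K^1,\dots,K^4$ with entries in $[-1,1]$, define
$$\Lambda(F,G)=n^{-4}\sum_{i,j,k,l}F_{ij}G_{kl}K^1_{ik}K^2_{il}K^3_{jk}K^4_{jl}.$$
Then $|\Lambda(\Delta,\Delta)|\le Cd^{-1}\log2d$.

*Proof.* We apply Maurey's sampling argument (Pisier 1981) at each dyadic scale. By multilinearity, we may assume that $K^1,\dots,K^4$ are sign matrices. In this proof, vector norms and matrix-vector products use averages over $[n]$, and expectations refer only to uniformly drawn indices. Put
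$$u_{kl}(i)=K^1_{ik}K^2_{il},\quad v_{kl}(j)=K^3_{jk}K^4_{jl},\quad \bar u_{ij}(k)=K^1_{ik}K^3_{jk},\quad \bar v_{ij}(l)=K^2_{il}K^4_{jl},$$
and define the seminorms
$$|F|_a^2=\mathbb E_{kl}\big(\|Fv_{kl}\|^2+\|F^\top u_{kl}\|^2\big),\qquad |G|_b^2=\mathbb E_{ij}\big(\|G\bar v_{ij}\|^2+\|G^\top\bar u_{ij}\|^2\big).$$
The case $m=1$ of (7) gives $|\Delta|_a+|\Delta|_b\le C\epsilon_1$.

Draw $k_1,\dots,k_m,l_1,\dots,l_m$ independently. The vectors $u_{k_sl_t}$ and $v_{k_sl_t}$ generate a space $\mathcal V\in\mathfrak V_m$ through (3). Let $F_m=\mathbb E\,\Pi_{\mathcal V}\Delta$. We claim that, for every $G$,
$$\|F_m\|_2\le C\epsilon_m,\qquad|F_m|_a\le C\epsilon_1,\qquad|\Lambda(\Delta-F_m,G)|\le C\epsilon_m\Big(\frac{|G|_b}{\sqrt m}+\frac{\|G\|_2}m\Big).\tag{8}$$
The first bound follows from (7). For the other two, note that any random $S\in\mathcal V$ satisfies
$$|\langle\Delta-F_m,\mathbb ES\rangle|=|\mathbb E\langle\Pi_{\mathcal V}\Delta,S-\mathbb ES\rangle|\le C\epsilon_m(\mathbb E\|S-\mathbb ES\|_2^2)^{1/2}.\tag{9}$$

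First take $S=m^{-1}\sum_s\phi_{k_sl_s}v_{k_sl_s}^\top$, for any vectors with $\mathbb E_{kl}\|\phi_{kl}\|^2\le1$. The right side of (9) is at most $C\epsilon_m/\sqrt m=C\epsilon_1$. The supremum of the left side over $\phi$ is $(\mathbb E_{kl}\|(\Delta-F_m)v_{kl}\|^2)^{1/2}$. Treating $u_{kl}$ in the same way gives $|\Delta-F_m|_a\le C\epsilon_1$, and hence the second bound.

Next take $S=m^{-2}\sum_{s,t}G_{k_sl_t}u_{k_sl_t}v_{k_sl_t}^\top$, so that $\langle F,\mathbb ES\rangle=\Lambda(F,G)$. The entry $S_{ij}$ is a two-sample U-statistic with kernel $G_{kl}\bar u_{ij}(k)\bar v_{ij}(l)$. Its variance is at most
$$m^{-1}(\|G\bar v_{ij}\|^2+\|G^\top\bar u_{ij}\|^2)+m^{-2}\|G\|_2^2.$$
Averaging over $i,j$ and applying (9) proves the third bound.

Exchanging the roles of $(i,j)$ and $(k,l)$ gives matrices $G_m$ satisfying the mirror image of (8). Let $\lambda_m=\Lambda(\Delta-F_m,\Delta-G_m)$. Then
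$$\Lambda(\Delta,\Delta)-\lambda_1=\Lambda(F_1,\Delta-G_1)+\Lambda(\Delta-F_1,G_1)+\Lambda(F_1,G_1),$$
and, for $2m\le d$,
$$\lambda_m-\lambda_{2m}=\Lambda(F_{2m}-F_m,\Delta-G_m)+\Lambda(\Delta-F_{2m},G_{2m}-G_m).$$
Every term on the right is $O(1/d)$, by (8), its mirror image, and $|\Lambda(F,G)|\le\|F\|_2\|G\|_2$. For the power of two $m\in(d/2,d]$, we have $|\Delta-G_m|_b\le C\epsilon_1$ and $\|\Delta-G_m\|_2\le C$, so (8) gives $|\lambda_m|\le C/d$. Summing over the dyadic scales proves the lemma. ∎

A graph without two disjoint edges is a star or a triangle. Hence every $H\notin\mathcal H$ has two disjoint edges. In (2), fix $x$ outside their four endpoints. The remaining average is a bounded multiple of some $\Lambda(\Delta,\Delta)$, since factors depending on one endpoint can be absorbed in $K^1$ or $K^4$. Lemmas 1 and 2 give the bias level. Proposition 1 and $g\ge3$ give the error bound. ∎

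### A.3. Proof of Theorem 2

We use Theorem 2.1 of Le, Levina, and Vershynin (2017). For a graph with independent links of probability at most $d/n$, it gives the following with probability at least $1-1/n$. After deleting the edges at any set of at most $10n/d$ vertices, the adjacency matrix is within $C(\sqrt d+\sqrt{d'})$ of the original expectation in unnormalized spectral norm. Here $d'$ is the remaining maximum degree.

Apply this to $\rho X/2$, conditional on $W$, and put $s=\lceil n/d\rceil$. By Chernoff's bound, the probability that some set of $s$ vertices meets at least $8sd$ edges is at most $2^ne^{-8n}$. Outside this event, our deletion leaves $d'\le16d$. Thus $\|X^\circ-W\|_{op}\le Cd^{-1/2}$, and the same bound follows for $\widehat W-W$.

The matrix $\widetilde W-W$ has conditionally independent, centered, bounded entries above the diagonal. So $\|\widetilde W-W\|_{op}\le Cn^{-1/2}$ with probability at least $1-Ce^{-n}$ (Vershynin 2018, Corollary 4.4.8). Altogether,
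$$\mathbb P\{\|\Delta\|_{op}\le Cd^{-1/2}\}\ge1-C/n.\tag{10}$$

Call a sequence of directed edges $(u_1,v_1),\dots,(u_k,v_k)$ of $R$ *forcing* if, whenever $i<j$, the vertex $v_j$ is neither equal nor adjacent in $R$ to $u_i$. This is a form of the zero forcing rule used to bound the minimum rank of a graph (AIM Minimum Rank–Special Graphs Work Group 2008). An induced path, traversed in order, is forcing.

**Lemma 3.** If $H$ contains a forcing sequence of length $k$, the left side of (2) is at most $C\|\Delta\|_{op}^k$.

*Proof.* The $u_j$ are distinct, because $v_j$ is adjacent to $u_j$ but to no earlier $u_i$. Multiply all factors in (2) that involve any of $x_{u_1},\dots,x_{u_j}$, average over these variables, and call the result $f_j$. Let $f_0=1$. Then
$$f_j=n^{-1}\sum_{x_{u_j}}\Delta_{x_{v_j}x_{u_j}}\,f_{j-1}\,q_j,$$
where $q_j$ is the bounded product of the other new factors. Neither $q_j$ nor $f_{j-1}$ depends on $x_{v_j}$, the latter by the forcing property. Fixing the other variables and then averaging over them gives $\|f_j\|_{L^2}\le C\|\Delta\|_{op}\|f_{j-1}\|_{L^2}$. The factors left after step $k$ are bounded. ∎

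**Lemma 4.** Every $H\subseteq R$ outside $\mathcal H$ contains a forcing sequence of length $\alpha$.

*Proof.* Repeatedly deleting vertices of degree at most one from $H$ leaves a graph of minimum degree at least two, with a vertex $o$ of degree at least three. Take three non-backtracking walks $ox_1x_2\cdots$, $oy_1y_2\cdots$, and $oz_1z_2\cdots$ in this graph with distinct first steps. Write $\sim$ for adjacency in $R$. The ends of a non-backtracking walk of length $l$ are distinct if $1\le l<g$, and also nonadjacent if $2\le l\le g-2$.

Let $S(a,b,c)$ be the sequence that traverses $x_a\cdots x_1$ and then $y_b\cdots y_1oz_1\cdots z_c$. Its length is $a+b+c-1$. Each pair $(u_i,v_j)$ with $i<j$ is joined by a non-backtracking walk of length between $2$ and $\max\{b+c,\ a+b-1,\ a+c\}$.

*Case $\alpha\ge7$.* Here $\alpha=g$. Take $a=3$, $c=\lfloor(g-2)/2\rfloor$, and $b=g-2-c$. All these walks have length at most $g-2$, so $S(a,b,c)$ is forcing and has length $g$.

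*Case $\alpha=6$.* The sequence $S(3,2,2)$ is forcing unless $x_3\sim z_2$. In that event, exchange $y$ and $z$. If both attempts fail, then $o$ and $x_3$ are the ends of a $\Theta_{333}$, which is excluded.

*Case $\alpha=5$.* Two adjacencies among $x_2,y_2,z_2$ would create a $\Theta_{233}$. We can therefore name the walks so that $z_2$ is adjacent to neither $x_2$ nor $y_2$. Then $S(2,2,2)$ is forcing.

*Case $\alpha=4$.* There is no triangle, $\Theta_{222}$, or $\Theta_{223}$. If $S(2,2,1)$ is not forcing, then after renaming the walks, $x_2\sim y_1$. The only common neighbors of $o$ and $x_2$ are then $x_1$ and $y_1$.

If $x_3\ne y_1$, then $x_3\not\sim o$. Also $x_3\not\sim z_1$, as otherwise there is a $\Theta_{223}$. So $x_3x_2x_1oz_1$ is an induced path.

If $x_3=y_1$, the cycle $ox_1x_2y_1$ lies in $H$, and $z_2$ lies outside this cycle. The absence of $\Theta_{223}$ gives $z_2\not\sim x_2$. The absence of $\Theta_{222}$ shows that $z_2$ is not adjacent to both $x_1$ and $y_1$. By symmetry, suppose $z_2\not\sim x_1$. Then $x_2x_1oz_1z_2$ is an induced path.

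*Case $\alpha=3$.* At most one triangle contains $o$, so we may assume that the edge $ox_1$ lies in none. Since there is no $\Theta_{222}$, we may also assume $x_2\not\sim y_1$. Then $x_2x_1oy_1$ is an induced path.

*Case $\alpha\le2$.* If there is no $K_4$, two of $x_1,y_1,z_1$ are nonadjacent and form an induced path with $o$. For $\alpha=1$, any edge suffices. ∎

Theorem 2 follows from (10), Lemmas 3 and 4, and Proposition 1. ∎

### A.4. Proof of Theorem 3

In both cases $d\to\infty$ and $\sqrt n(b_n+d^{-g/2})\to0$. Section A.1 gives $\widehat\theta-U_n=o_p(n^{-1/2})$. The normal limit follows from the central limit theorem for U-statistics.

Let $\widehat\theta_i$ be the average of $h$ over injective maps whose image contains $i$. Then
$$V_i-\widehat\theta=\frac{p(n-1)}{n-p}(\widehat\theta_i-\widehat\theta),\qquad n^{-1}\sum_iV_i=\widehat\theta.$$
Average (5) over these maps. The first term equals $\theta+\beta(\xi_i)/p$ up to mean squared error $O(1/n)$. There are now of order $n^{p-1}$ maps, so the bounds in Section A.1 for the next two terms grow by a factor $O(n)$. They become $O(1/d+n/d^g)=o(1)$.

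For the last term, apply (2) with $\psi(i)$ equal to the sign of its average given $x_a=i$, separately for each $H$ and $a$. Its mean absolute value over $i$ is then $O_p(b_n+1/n)$. Since it is bounded, its mean square is $o_p(1)$. Consequently,
$$n^{-1}\sum_i\{V_i-\theta-\beta(\xi_i)\}^2=o_p(1).$$
The variable $\beta(\xi_1)$ is bounded, centered, and nondegenerate. Hence $\max_i|V_i-\theta|=o_p(\sqrt n)$, $n^{-1}\sum_i(V_i-\theta)^2\to\sigma^2$ in probability, and $\min_iV_i<\theta<\max_iV_i$ with probability tending to one. These three properties and the normal limit are the conditions of Hjort, McKeague, and Van Keilegom (2009, Theorem 2.1), which yields $\ell(\theta)\xrightarrow{d}\chi_1^2$. ∎

### A.5. A Pair of Block Models

Let $H\subseteq R$ be connected, with minimum degree at least two and $|H|>v(H)$. Take a finite set $\Omega$, symmetric kernels $k_e:\Omega^2\to[-1,1]$ for the edges of $H$, and functions $\sigma_a:\Omega\to\{\pm1\}$ for its vertices. For independent uniform $x_a\in\Omega$, put
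$$\omega=\mathbb E\prod_a\sigma_a(x_a)\prod_{ab\in H}k_{ab}(x_a,x_b).$$

A *label* is a triple $(a,x,\tau)$. The type $a$ is a uniform vertex of $H$, and $x$ is independently uniform on $\Omega$. The signs $\tau=(\tau_e)_{e\ni a}$ are uniform subject to $\prod_e\tau_e=\sigma_a(x)$. Let $\pi$ be the law of a label. Define
$$\Gamma_+\big((a,x,\tau),(b,y,\tau')\big)=\tau_{ab}\tau'_{ab}k_{ab}(x,y)\quad\text{if }ab\in H,$$
and $\Gamma_+=0$ otherwise. Obtain $\Gamma_-$ by negating $k_e$ for one fixed edge $e$. Both kernels have zero row means under $\pi$. For $\eta\in[0,1]$, the functions $w^\pm=(1+\eta\Gamma_\pm)/2$ define block models.

Expand $t(K,\Gamma_\pm)$ according to the map $\varphi$ that assigns types to the vertices of $K$. Only homomorphisms into $H$ contribute. At a vertex $u$ of type $a$, count the incident edges lying over each $e\ni a$. Averaging over $\tau$ gives $1$ if these counts are all even, $\sigma_a(x_u)$ if they are all odd, and zero otherwise. In the first two cases call $u$ *even* or *odd*, respectively. Call $\varphi$ *admissible* if every vertex is even or odd.

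For admissible $\varphi$, the number of edges over $ab$ has the same parity as the number of odd vertices of type $a$. Since $H$ is connected, all these parities agree, and we call $\varphi$ even or odd accordingly. The difference $t(K,\Gamma_+)-t(K,\Gamma_-)$ is twice the contribution of the odd maps to $t(K,\Gamma_+)$.

**Lemma 5.**

(i) If $|K|\le v(K)$, then $t(K,\Gamma_+)=t(K,\Gamma_-)$.

(ii) For every $\eta_0\in(0,1]$, some $\eta\in[0,\eta_0]$ satisfies $|\theta(w^+)-\theta(w^-)|\ge c\eta_0^{|H|}|\omega|$.

*Proof.* Under an odd map, each type $a$ has an odd vertex, whose degree is at least $\deg_H(a)$. All other degrees are at least two. Thus $|K|-v(K)\ge|H|-v(H)>0$, which proves (i). Moreover $|K|\ge|H|$, with equality only if $\varphi$ is an isomorphism. Now
$$\theta(w^+)-\theta(w^-)=2^{-|R|}\sum_{K\subseteq R}\eta^{|K|}\{t(K,\Gamma_+)-t(K,\Gamma_-)\}.$$
Only copies of $H$ contribute to the coefficient of $\eta^{|H|}$ in the sum, and each contributes $2|\mathrm{Aut}(H)|v(H)^{-v(H)}\omega$. Part (ii) follows by rescaling $\eta$ and using the equivalence of norms on polynomials of degree at most $|R|$. ∎

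### A.6. Proof of Theorem 4

**(i)** If two laws have Chi-squared divergence $\chi^2$, then $|\mathbb E_+f-\mathbb E_-f|\le\{\chi^2\mathbb V_-(f)\}^{1/2}$ for every statistic $f$. Thus $|\theta(w^+)-\theta(w^-)|\le(2+\sqrt{\chi^2})\mathcal R_{n,d}$.

First take the indicators of $[0,s]^2$ with $s=1/2$ and $s=1/2+1/(4\sqrt n)$. Then $\theta=s^p$, and $1+\chi^2\le e^{1/4}$ even if the variables $\mathbb I\{\xi_i\le s\}$ are observed. This gives the term $n^{-1/2}$.

Next take $w^-=1/2$ and $w^+(u,v)=\{1+\eta\zeta(u)\zeta(v)\}/2$, where $\zeta$ is a sign function with mean zero. The targets differ by at least $2^{-|R|}\eta^g$. For $\eta^2d<1$ and independent uniform signs $\zeta_i$,
$$1+\chi^2=\mathbb E\prod_{i<j}\Big(1+\frac{\eta^2\rho}{2-\rho}\zeta_i\zeta_j\Big)\le\mathbb E\exp\Big\{\frac{\eta^2\rho}2\Big(\sum_i\zeta_i\Big)^2\Big\}\le(1-\eta^2d)^{-1/2}.\tag{11}$$
The choice $\eta^2=1/(4d)$ gives the term $d^{-g/2}$.

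**(ii)** *Construction.* Use Section A.5 with $H$ the union of two triangles $T_1,T_2$ sharing a vertex. Let $\Omega=\{\pm1\}^m\times\{\pm1\}^m$, where $m=\lceil C_0d\rceil$ and $C_0$ is a large constant. Put $\vartheta=m^{-1/2}$, $\sigma_a=1$, and
$$s(u,v)=\sin(\vartheta u^\top v),\qquad k_e(x,y)=\prod_{j:\,e\in T_j}s(x^j,y^j).$$
The eigenvalues of $s$ are $\mathrm{Im}(\mathrm i^{l})\cos^{m-l}\vartheta\,\sin^l\vartheta$, with multiplicities $\binom ml$. Hence
$$\omega=t(K_3,s)^2=\{\mathrm{Im}(\cos^3\vartheta+\mathrm i\sin^3\vartheta)^m\}^2,$$
and $m\omega\to e^{-3}$ as $m\to\infty$. By Lemma 5, we can fix $\eta\le1$ so that the targets differ by at least $c/d$. It remains to show that the total variation distance between the two laws tends to zero.

*An information inequality.* Let $F(u)=\mathbb E_v s(u,v)f(v)$, and let $u^{(l)}$ be $u$ with coordinate $l$ flipped. By Taylor's formula, $F(u)-F(u^{(l)})$ is within $2\vartheta^2\|f\|_{L^2}$ of $2\vartheta u_l\mathbb E_v[f(v)\cos(\vartheta u^\top v)v_l]$. Bessel's inequality gives
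$$\sum_l\{F(u)-F(u^{(l)})\}^2\le16\|f\|_{L^2}^2/m.$$
A centered function on the cube whose squared differences sum to at most $z$ satisfies $\mathbb Ee^F\le e^{z/4}$ (Boucheron, Lugosi, and Massart 2013, Section 5.2). Our $F$ is odd, and hence centered.

Let $\Gamma$ be either $\Gamma_+$ or $\Gamma_-$, and let $f$ now be a function of the label. Split $\Gamma f$ into $2|H|$ terms according to the ordered pair of types. For a term with edge $e\in T_j$, condition on all parts of the label except $x^j$. The term then has the form of $F$, built from a function of norm at most $\|f\|_{L^2}$. Hölder's inequality gives $\mathbb E_\pi e^{\Gamma f}\le\exp(C\|f\|_{L^2}^2/m)$.

For any law $\mu$ on labels, the variational formula for relative entropy now yields $\mathbb E_\mu\Gamma f\le\mathrm{KL}(\mu\|\pi)+C\|f\|^2_{L^2}/m$. Optimizing over $f$,
$$\mathbb E_{y\sim\pi}\{\mathbb E_{x\sim\mu}\Gamma(x,y)\}^2\le C\,\mathrm{KL}(\mu\|\pi)/m.$$
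Let $(x,x')$ and $(y,y')$ be independent draws from a coupling $\Xi$ of $\pi$ with itself. Given $(x',y)$, the labels $x$ and $y'$ are independent. Applying Cauchy–Schwarz and the last bound to their conditional laws,
$$\mathbb E[\Gamma(x,y)\Gamma(x',y')]=\mathbb E\big[\mathbb E\{\Gamma(x,y)\mid x',y\}\,\mathbb E\{\Gamma(x',y')\mid x',y\}\big]\le\frac Cm\mathrm{KL}(\Xi\|\pi\otimes\pi).\tag{12}$$

*Comparison of likelihoods.* Let $\mathbb P_0$ be the Erdős–Rényi law with link probability $\rho/2$. Let $\mathcal E_n$ be the event that every label count is within $n^{2/3}$ of its mean. Let $L_\pm$ be the density with respect to $\mathbb P_0$ of the network law conditional on $\mathcal E_n$.

For a fixed block model, Proposition 1 of Banks et al. (2016) states the following in our notation. If the supremum over couplings of $(d\eta^2/4)\,\mathbb E[\Gamma(x,y)\Gamma(x',y')]/\mathrm{KL}(\Xi\|\pi\otimes\pi)$ is less than one, then
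$$\mathbb E_0L_\pm^2\to\Psi=\exp\Big\{\sum_{l\ge3}\frac{(d/2)^l}{2l}\,t(C_l,\eta\Gamma_\pm)^2\Big\}<\infty,$$
where $C_l$ is the $l$-cycle. The condition holds by (12) for large $C_0$. By Lemma 5(i), $\Psi$ is the same for both signs.

Let $\chi_S$ be the product over $e\in S$ of the variables $A_e$ standardized under $\mathbb P_0$. Define $L^{(k)}=\sum_S(\mathbb E_\pm\chi_S)\chi_S$, where $S$ ranges over vertex-disjoint unions of cycles with at most $k$ edges, including the empty set. Since
$$\mathbb E_\pm\chi_S=\{\rho/(2-\rho)\}^{|S|/2}t(S,\eta\Gamma_\pm),$$
the function $L^{(k)}$ does not depend on the sign. Counting unions of cycles gives $\mathbb E_0(L^{(k)})^2=\mathbb E_\pm L^{(k)}\to\Psi_k$, where $\Psi_k\uparrow\Psi$ as $k\to\infty$.

Given the labels, the mean of $L^{(k)}$ is bounded in absolute value by $\sum_S\rho^{|S|}=O(1)$. As $\mathbb P(\mathcal E_n)\to1$, we also have $\mathbb E_0[L_\pm L^{(k)}]\to\Psi_k$. Therefore $\mathbb E_0(L_\pm-L^{(k)})^2\to\Psi-\Psi_k$. Letting $k\to\infty$ shows that $\mathbb E_0|L_+-L_-|\to0$. The unconditional laws thus merge in total variation, and Le Cam's two-point bound completes the proof. ∎

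### A.7. Proof of Theorem 5

If $\alpha=g$, part (i) follows from (11) with $\eta^2=1/(d\log n)$. Otherwise, take an exceptional $H\subseteq R$ with $r(H)=\alpha$. For (ii) and (iii), take $H=K_5$ and set $r(K_5)=1$.

*Construction.* In Section A.5, let $\Omega=\mathbb F_2^{2k}$ and $N=4^k$. Let $q(x)=\sum_{j\le k}x(2j-1)x(2j)$, with nondegenerate bilinear form $b(x,y)=q(x+y)+q(x)+q(y)$. Set every $k_e$ equal to $(-1)^{b}$. This kernel has operator norm $N^{-1/2}$, and $\mathbb E(-1)^{q}=N^{-1/2}$.

Taking each $\sigma_a$ to be $1$ or $(-1)^q$, we can make $\omega=\mathbb E(-1)^\Phi$ for the following forms.

| $H$ | $\Phi$ |
|---|---|
| $K_4$ or $K_5$ | $q(\sum_ax_a)$ |
| diamond | $q(x_1+x_2+x_3+x_4)+q(x_3+x_4)$ |
| bowtie | $q(x_1+x_2+x_3)+q(x_3+x_4+x_5)$ |
| $\Theta_{222}$ | $b(x_1+x_2,\ x_3+x_4+x_5)$ |

Adding $q(x_i+x_j+x_l)$, for an edge $ij$ and a new vertex $l$, subdivides that edge and multiplies $\omega$ by $N^{-1/2}$. This produces the other three exceptional graphs from $\Theta_{222}$. In every case $\omega=N^{-r(H)/2}$.

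Let $\nu(K)$ be the dimension of the cycle space of $K$. For connected $K$ it equals $|K|-v(K)+1$.

**Lemma 6.** For every graph $K$,
$$|t(K,\Gamma_\pm)|\le N^{-|K|/2}M^{\nu(K)},\qquad|t(K,\Gamma_+)-t(K,\Gamma_-)|\le2N^{-|K|/2}M^{\nu(K)-1},$$
where $M=(CN)^3$ for exceptional $H$, and $M=N$ for $H=K_5$.

*Proof.* The operators $\Gamma_\pm$ have norm at most $N^{-1/2}$, and every label has probability at least $1/(CN)$. The kernel of the $l$th operator power is therefore bounded by $CN\cdot N^{-l/2}$.

Densities multiply over components, and a component with a leaf has density zero. A cycle satisfies the first bound and has the same density for both signs. Any other component $K'$ splits at its vertices of degree at least three into at most $3\{\nu(K')-1\}$ paths, possibly closed. Fixing the labels of those vertices bounds its density by $N^{-|K'|/2}(CN)^{3\{\nu(K')-1\}}$. This proves both bounds with $M=(CN)^3$.

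For $H=K_5$, an admissible map contributes, before averaging over types,
$$G=\mathbb E\prod_{u\text{ odd}}(-1)^{q(x_u)}\prod_{uu'\in K}(-1)^{b(x_u,x_{u'})}.$$
An odd map is odd on at least one component. It therefore suffices to prove, for connected $K$, that $|G|\le N^{|K|/2-v(K)+1}$, and that $|G|\le N^{|K|/2-v(K)}$ if the map is odd.

We use induction over connected loopless multigraphs with admissible maps. A single vertex has $G=1$ and an even map. If all degrees are at least four, then $|K|/2\ge v(K)$ and both claims follow from $|G|\le1$. All degrees are even, so otherwise some vertex $u$ has degree two. This vertex is even, and its edges lead to vertices $u',u''$ of the same type.

If $u'=u''$, deleting $u$ changes neither $G$ nor $|K|/2-v(K)$. If $u'\ne u''$, averaging over $x_u$ gives $\mathbb I\{x_{u'}=x_{u''}\}$. Deleting $u$ and merging $u'$ with $u''$ then multiplies $G$ by $N$ and raises $|K|/2-v(K)$ by one. Both operations preserve connectedness, admissibility, and the parity of the map. They create no loops, since vertices of the same type are nonadjacent. This completes the induction. ∎

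*The low-degree bound.* We use the recursion of Rush et al. (2023). Write $D=D_n\ge1$ and let $\eta\le1/2$. For an edge set $S$ on $[n]$, put
$$\mu_\pm(S)=\mathbb E_\pm\prod_{e\in S}(A_e-\rho/2)=(\eta\rho/2)^{|S|}t(S,\Gamma_\pm).$$
Define $\kappa$ by $\mu_+(S)=\sum_{T\subseteq S}\kappa(T)\mu_-(S\setminus T)$, so that $\kappa(\emptyset)=1$. By induction, $\kappa$ inherits from $\mu_\pm$ multiplicativity over vertex-disjoint unions.

Under $\mathbb P_-$, let $\rho_e$ be the probability of the link $e$ given the labels, and set
$$U=\sum_{1\le|T|\le D}\kappa(T)\prod_{e\in T}\frac{A_e-\rho_e}{\rho_e(1-\rho_e)}.$$
Conditioning on the labels gives $\mathbb E_-[U\prod_{e\in S}(A_e-\rho/2)]=\mu_+(S)-\mu_-(S)$ for $|S|\le D$. Hence $\mathbb E_+f-\mathbb E_-f=\mathbb E_-[Uf]$ for every $f$ of degree at most $D$. Since $\mathbb E_-U=0$, condition (4) will follow from $\mathbb E_-U^2\to0$. Conditional orthogonality, the bound $\rho_e(1-\rho_e)\ge\rho/16$, and multiplicativity give
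$$\mathbb E_-U^2\le e^\Sigma-1,\qquad\Sigma=\sum_{T\text{ connected},\ 1\le|T|\le D}\kappa(T)^2(16/\rho)^{|T|}.$$

For nonempty $T$, solving the recursion yields
$$\kappa(T)=\sum(-1)^j\{\mu_+(T_0)-\mu_-(T_0)\}\,\mu_-(T_1)\cdots\mu_-(T_j).$$
The sum runs over ordered partitions of $T$ into nonempty sets $T_0,\dots,T_j$, of which there are at most $|T|^{|T|}$. Cycle spaces of edge-disjoint subgraphs are linearly independent, so $\sum_i\nu(T_i)\le\nu(T)$.

For connected $T$, Lemma 5(i) shows that $\kappa(T)=0$ unless $|T|>v(T)$. In that case Lemma 6 gives
$$|\kappa(T)|\le2\Big(\frac{D\eta\rho}{2\sqrt N}\Big)^{|T|}M^{|T|-v(T)}.$$
There are at most $n^vD^{2l}$ graphs $T$ with $l\le D$ edges and $v<l$ vertices. Writing $j=l-v$,
$$\Sigma\le4\sum_{l\ge1}\Big(\frac{4D^4\eta^2d}N\Big)^l\ \sum_{j\ge1}\Big(\frac{M^2}n\Big)^j.$$

Let $N$ be the largest power of four with $N\le d$ and $M^2\le n/2$. Put $\eta_0^2=N/(dD^4\log n)$, and choose $\eta\le\eta_0$ by Lemma 5(ii). Then $\Sigma\to0$, and
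$$|\theta(w^+)-\theta(w^-)|\ge(N/d)^{|H|/2}N^{-r(H)/2}n^{-o(1)}.$$
In cases (i) and (ii), $N\asymp d$. In case (iii), $N\asymp\sqrt n$ and $|H|=10$. These give the stated values of $\gamma_n$. ∎
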